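# Extreme Tensoring with Restarts: Competing with Time-Varying Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme tensoring replaces the $d$ accumulators of AdaGrad by a tensor product of $p$ short vectors. Its regret bound depends on how well one tensor product fits the entire run, and deteriorates polynomially in $d$ when the gradient statistics drift. We give a deterministic optimizer that competes with the best *sequence* of tensor-product preconditioners in hindsight, within a factor $O(p\sqrt{\log\log d})$. It stores one iterate and $O(\log d)$ tensor products. For fixed $p$, its regret bound is at most a constant times the original one, and can be smaller by a factor $d^{1/2-1/(2p)-o(1)}$. We also show that the factor $\sqrt{\log\log d}$ is optimal for the regret bound of any online rule built from polylogarithmically many tensor products.

## 1 Introduction

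Adaptive optimizers keep a second-moment statistic for every parameter, so their state is as large as the model. Chen, Agarwal, Hazan, Zhang and Zhang [1] reduce this cost by *extreme tensoring*: they reshape the parameters into a $d_1\times\dots\times d_p$ array and keep only slice sums of the squared gradients. Their main theorem states that, for a learning rate tuned in hindsight, the regret is at most
$$D\sqrt{2\operatorname{Tr}(H_T^{\rm ET})\operatorname{Tr}(\hat H_T)}.$$
Here $D$ is an $\ell_\infty$ diameter, $H_T^{\rm ET}$ is their final tensor-product preconditioner, and $\hat H_T$ is AdaGrad's.

This guarantee is strong when one pattern describes the whole run. Suppose instead that training moves from one block of a weight matrix to another. At each moment a tensor product fits the gradients perfectly, but a tensor product covering all the active blocks must also cover all their cross terms. The resulting loss is polynomial in $d$.

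We prove a regret bound in terms of the best time-varying sequence of tensor products. This sequence may change in every round and is chosen with knowledge of all the gradients. Our optimizer needs no information about the changes, the horizon or the gradient scale.

### 1.1 Related work

AdaGrad was introduced in [2, 3]. We follow [3] in measuring an optimizer by the ratio between its regret bound and the best bound in hindsight.

**Low-memory preconditioners.** Besides [1], the closest work is SM3 [5], which maintains one accumulator for each set in a cover of the coordinates. Xie et al. [6] match the best fixed preconditioner in any matrix subalgebra, and observe that Kronecker products fall outside their theory. Row-wise and column-wise scalings are analyzed in [7]. The bounds stated in these papers use statistics of the whole run, and are unchanged when the rounds are permuted. Other approaches include Adafactor [4], count-sketches [8], randomized counters [9], and sketches of full-matrix AdaGrad [10].

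**Changing environments.** Running learners with geometrically spaced lifetimes is standard for adaptive regret [11, 12]. Lu et al. [13] use this idea to compete with the best preconditioner on each interval. Those methods combine complete optimizers, each with its own iterate, so their memory overhead is at least linear in $d$. We combine only compressed statistics, and our comparator point stays fixed.

**Borrowed techniques.** The reconstruction from slice sums in (3) is Adafactor's [4]. Accumulating $g^2/h$ in place of $g^2$ appears in WNGrad [14]. Our weight update follows online covering [15] and Meyerson's parking permit problem [16], and our lower bound adapts Meyerson's nested random instance. It also uses the sign-pattern argument for low-rank matrices of [17].

**Our contributions:**

- We give an optimizer with $O(\log d\cdot\sum_i d_i)$ memory overhead that competes with every sequence of tensor-product preconditioners (Theorem 4.1).
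- We show that it can improve polynomially on every fixed tensor product, and on the actual regret of the algorithm of [1] (Proposition 5.2).
- We prove a matching lower bound on the competitive ratio for fixed $p$ and balanced dimensions (Theorem 5.3).

## 2 Preliminaries

### 2.1 Online optimization and adaptive methods

Let $\mathcal K\subseteq\mathbb R^d$ be a product of closed intervals, possibly $\mathbb R^d$ itself. In round $t$ the learner plays $x_t\in\mathcal K$ and receives a subgradient $g_t$ at $x_t$ of a convex loss $f_t$, which may be chosen adaptively. The regret against $x^*\in\mathcal K$ is $R_T=\sum_{t\le T}(f_t(x_t)-f_t(x^*))$.

We identify a diagonal matrix with its diagonal. Products, quotients, logarithms, positive parts and inequalities are entrywise, and $\operatorname{Tr}A$ is the sum of the entries of $A$. Logarithms are natural unless a base is shown.

A *schedule* is a sequence $H=(H_1,\dots,H_T)$ of positive diagonal preconditioners. It defines the update
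$$x_{t+1}=\operatorname{clip}_{\mathcal K}\big(x_t-\eta\,g_t/H_t\big).\tag{1}$$
With $H_0=0$, its *upward variation* and *gradient cost* are
$$V(H)=\sum_{t=1}^T\operatorname{Tr}(H_t-H_{t-1})_+,\qquad Q(H)=\sum_{t=1}^T\langle g_t^2,1/H_t\rangle .$$
If $\|x_t-x^*\|_\infty\le D$ for all $t\le T$, the usual analysis (Lemma 4.9) gives
$$R_T\le \frac{D^2}{2\eta}V(H)+\frac\eta2Q(H).\tag{2}$$
The minimum of the right side over $\eta$ is $D\sqrt{V(H)Q(H)}$.

### 2.2 Tensors and benchmarks

Index the coordinates by $I\in[d_1]\times\dots\times[d_p]$, where $p\ge2$, each $d_i\ge2$, and $d=\prod_i d_i$. Let $\mathcal P$ be the set of tensor products $a_1\otimes\dots\otimes a_p$ of positive vectors. For an interval $J$ of rounds, put $v_J=\sum_{t\in J}g_t^2$. The fixed and time-varying benchmarks are
$$\Phi(J)=\inf_{A\in\mathcal P}\sqrt{\operatorname{Tr}A\cdot\langle v_J,1/A\rangle},\qquad \mathrm{OPT}=\inf_{A_1,\dots,A_T\in\mathcal P}\sqrt{V(A)\,Q(A)}.$$
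By taking limits, both infima may use nonnegative tensor products that are positive on the supports of the relevant gradients. Note that $\Phi$ is monotone under inclusion, and that $\Phi(J)^2\ge\operatorname{Tr}v_J$.

In [1], $\hat H_T=(\varepsilon+v_{[T]})^{1/2}$ and
$$H_T^{\rm ET}[I]=\prod_{i=1}^p\Big(\varepsilon+\sum_{I':\,I'_i=I_i}v_{[T]}[I']\Big)^{1/(2p)}.$$
Since $H_T^{\rm ET}\in\mathcal P$ and $H_T^{\rm ET}\ge\hat H_T$, we have
$$\mathrm{OPT}\le\Phi([T])\le\sqrt{\operatorname{Tr}(H_T^{\rm ET})\operatorname{Tr}(\hat H_T)}.$$

An *accumulator* $S=(S^{(1)},\dots,S^{(p)})$ stores slice sums. Adding a tensor $m\ge0$ to it increases $S^{(i)}[j]$ by $\sum_{I:I_i=j}m[I]$. The vectors $S^{(i)}$ have a common sum $|S|$, called the mass. Define
$$P(S)=|S|^{1-p}\,S^{(1)}\otimes\dots\otimes S^{(p)},\qquad P(0)=0.\tag{3}$$
Then $\operatorname{Tr}P(S)=|S|$, and every $A\in\mathcal P$ is recovered from its own slice sums by (3).

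Rounds with $g_t=0$ can be skipped: they contribute no positive regret, and deleting them increases neither benchmark. We therefore assume $g_t\ne0$.

## 3 Preconditioning by restarted extreme tensoring

The algorithm accumulates an approximation to its own cost $g_t^2/H_t$. The total accumulated cost $M$ serves as a clock. One accumulator, $S_{\rm all}$, is never reset, and another, $S_{\rm now}$, is reset in every round. There are also
$$L=\lceil\log_2d\rceil+4$$
accumulators $S_k$, each of which expires when its mass exceeds a budget $B_k$. Each has a weight $\omega_k$, which grows according to its share of the preconditioner at the coordinates where cost is incurred.

**Algorithm 1: Restarted extreme tensoring**

**Input:** $x_1\in\mathcal K$ and $\eta>0$. Set $M=0$ and $S_{\rm all}=0$, and mark every $k\in[L]$ as expired.

In round $t=1,2,\dots$:

1. Receive $g_t$ and set $S_{\rm now}\leftarrow0$.
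2. Make every expired $k$ live, with $S_k\leftarrow0$, $\omega_k\leftarrow1/L$ and $B_k\leftarrow2^{-k}M$.
3. Set $U\leftarrow\{I:g_t[I]\neq0\}$, $\lambda\leftarrow0$ and $\lambda'\leftarrow1/\big(5L(M+\|g_t\|_2)\big)$.

Then repeat the following *pass* until $U$ is empty:

4. Set $m\leftarrow(\lambda'-\lambda)\,g_t^2\,\mathbf 1_U$, then $\lambda\leftarrow\lambda'$, then $\lambda'\leftarrow(1+1/L)\lambda$.
5. Set $M\leftarrow M+\operatorname{Tr}m$. Add $m$ to $S_{\rm all}$, $S_{\rm now}$ and every live $S_k$.
6. Mark as expired every live $k$ with $|S_k|>B_k$.
7. Set $h\leftarrow (M/d)\mathbf 1+P(S_{\rm all})+P(S_{\rm now})+\sum_{k\text{ live}}\omega_kP(S_k)$.
8. For every live $k$, set $\omega_k\leftarrow\omega_k\big(1+\min\{1,\langle m,P(S_k)/h\rangle/B_k\}\big)$.
9. For every $I\in U$ with $\lambda h[I]\ge1$, set $H_t[I]=h[I]$, update coordinate $I$ by (1), and remove $I$ from $U$.

Some comments on the algorithm:

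- The cost of a round depends on $H_t$, which in turn depends on that cost. The passes resolve this circularity up to a constant factor.
- Coordinates with $g_t[I]=0$ do not move. For the analysis, we define their $H_t[I]$ to be $h[I]$ from the last pass of the round.
- The state beyond $x_t$ consists of $O(L\sum_id_i)$ real numbers. The tensors $m$, $h$ and $H_t$ are evaluated entry by entry, and $U$ is maintained by zeroing entries of the gradient buffer.
- A pass takes $O(pLd)$ arithmetic operations. By Lemma 4.4, a round takes $O(pd\log^3d)$.

## 4 Regret analysis

### 4.1 Statement and discussion of the regret bound

Write $\Lambda=\log_2(L+1)$, which is $O(\log\log d)$.

**Theorem 4.1.** *Run Algorithm 1 with $\eta=D\sqrt{5p}$. There is an absolute constant $C$ such that, for every $T$ and every $x^*\in\mathcal K$ with $\max_{t\le T}\|x_t-x^*\|_\infty\le D$,*
$$R_T\le C\,p\sqrt\Lambda\;D\cdot\mathrm{OPT}.\tag{4}$$
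*Moreover, for every partition $\mathcal J$ of $[T]$ into intervals,*
$$R_T\le C\sqrt{p\Lambda}\;D\sum_{J\in\mathcal J}\Phi(J),\tag{5}$$
*and in all cases*
$$R_T\le16\sqrt p\;D\sqrt{\operatorname{Tr}(H_T^{\rm ET})\operatorname{Tr}(\hat H_T)}.\tag{6}$$

The main statement is (4). Inequality (6) shows that the guarantee of [1] is retained up to a factor $O(\sqrt p)$, and Remark 4.10 does the same for SM3. On a bounded box we may take $D$ to be its $\ell_\infty$ diameter, so nothing is tuned in hindsight. The proof gives $C\le2100$, which we have not optimized.

The theorem recovers the regret of full-memory AdaGrad, up to small factors, on runs that no single tensor product fits.

**Corollary 4.2.** *Suppose that each interval $J$ of some partition has a nonnegative tensor product $A_J$ with $\sqrt{v_J}\le A_J\le\kappa\sqrt{v_J}$. Suppose also that each coordinate has a nonzero gradient in at most $s$ of the intervals. Then*
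$$R_T\le C\sqrt{p\,\kappa\,s\,\Lambda}\;D\operatorname{Tr}(\hat H_T).$$

### 4.2 Proofs

We bound both $V(H)$ and $Q(H)$ in terms of the clock, and then bound the advance of the clock on every interval. The first lemma concerns a single accumulator. Terms with coefficient zero are omitted from sums of logarithms.

**Lemma 4.3.** *Add nonzero tensors $m_1,\dots,m_n\ge0$ to an empty accumulator. Let $X_s$ and $P_s$ be its mass and reconstruction after $s$ additions, and let $X=X_n$. Then:*

*(a) $\operatorname{Tr}(P_s-P_{s-1})_+\le p\,(X_s-X_{s-1})$.*

*(b) For every $A\in\mathcal P$, $\ \sum_s\langle m_s,\log(P_s/A)\rangle\ge X\log\dfrac{X}{e\operatorname{Tr}A}$.*

*Proof.* (a) The tensor $P'=(X_{s-1}/X_s)^{p-1}P_{s-1}$ is at most both $P_{s-1}$ and $P_s$. Hence
$$\operatorname{Tr}(P_s-P_{s-1})_+\le\operatorname{Tr}(P_s-P')=X_s\big(1-(X_{s-1}/X_s)^p\big)\le p(X_s-X_{s-1}).$$

(b) Write $A=(\operatorname{Tr}A)\,a_1\otimes\dots\otimes a_p$ with probability vectors $a_i$. Fix $i$, let $y_s$ be the $i$-th vector of slice sums after $s$ additions, and let $q_s=y_s/X_s$. Gibbs' inequality gives $\langle y_{s-1},\log q_s\rangle\le\langle y_{s-1},\log q_{s-1}\rangle$. Telescoping, as in the be-the-leader lemma [18], yields
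$$\sum_s\langle y_s-y_{s-1},\log q_s\rangle\ge\langle y_n,\log q_n\rangle\ge\langle y_n,\log a_i\rangle.$$
Since $P_s/X_s$ is the tensor product of the $p$ normalized slice-sum vectors, summing over $i$ gives
$$\sum_s\langle m_s,\log(P_s/A)\rangle\ge\sum_s(X_s-X_{s-1})\log\frac{X_s}{\operatorname{Tr}A}\ge\int_0^X\log\frac{u}{\operatorname{Tr}A}\,du.$$
The integral equals the claimed bound. ∎

Let $M_t$ be the clock after round $t$. Put $c_t=M_t-M_{t-1}$ and $c(J)=\sum_{t\in J}c_t$, and call these the costs of $t$ and $J$. A *window* of $k$ runs from a round in which $k$ is made live through the round in which it next expires, or through round $T$. For each $k$, the windows partition $[T]$.

In a pass in which $k$ survives line 6, define its *share* as $\langle m,\omega_kP(S_k)/h\rangle$, using the weight from line 7. The shares in one pass sum to at most $\operatorname{Tr}m$. If $\sigma$ is the total share of $k$ so far in its current window, line 8 gives
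$$\frac1L\le\omega_k\le\frac1L+\frac{\sigma}{B_k}\le\frac1L+1.\tag{7}$$
The last step uses $\sigma\le|S_k|\le B_k$, which holds whenever $k$ survives line 6.

**Lemma 4.4.** *In every round $t$:*

*(a) At line 9 of each pass, $\lambda h[I]\le6$ for all $I\in U$.*

*(b) Each pass has $\operatorname{Tr}m\le c_t/L$.*

*(c) $\langle g_t^2,1/H_t\rangle\le c_t\le6\langle g_t^2,1/H_t\rangle$.*

*(d) There are $O(\log^2d)$ passes.*

*Proof.* Let $\lambda_1$ be the value of $\lambda$ in the first pass, and let $G=\|g_t\|_2$. From that pass onward,
$$\lambda_1M\ge\lambda_1M_{t-1}+(\lambda_1G)^2\ge(\lambda_1M_{t-1})^2+(\lambda_1G)^2\ge\frac1{50L^2}.$$
Since $h\ge M/d$, the set $U$ is emptied once $\lambda\ge50L^2d\lambda_1$. This proves (d).

By (7), $\operatorname{Tr}h\le3M+2\sum_kB_k\le5M$. Also $M\le M_{t-1}+\lambda G^2$. Thus, as long as $\lambda<L\lambda_1$, we have $\lambda G<1$ and
$$\lambda h[I]\le5\lambda(M_{t-1}+G)<1.$$
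No coordinate leaves $U$ before $\lambda\ge L\lambda_1$, so $c_t\ge L\lambda_1G^2$. This proves (a) and (b) for the first pass.

Consider a later pass, and let $\lambda^-$ and $h^-$ come from the preceding one. Then $m=\lambda^-g_t^2\mathbf 1_U/L$. Earlier passes of this round have already added $\lambda^-g_t^2$ on $U$ to every accumulator still in use, which proves (b). It also shows that $M$ and every slice sum grow by a factor at most $1+1/L$. Masses do not decrease and weights at most double, so $h\le2(1+1/L)^ph^-$. For $I\in U$ we have $\lambda^-h^-[I]<1$. As $p+1\le L$, it follows that
$$\lambda h[I]\le2(1+1/L)^{p+1}\le2e<6.$$

Finally, if $I$ leaves $U$ at $\lambda=\lambda_I$, then $1\le\lambda_IH_t[I]\le6$. Since $c_t=\sum_I\lambda_Ig_t[I]^2$, part (c) follows. ∎

The next lemma bounds the cost of an interval whenever $h$ dominates one accumulator on logarithmic average.

**Lemma 4.5.** *Let an accumulator $S$ be empty at the start of an interval $J$ and receive every $m$ during $J$. If $\kappa>0$ and*
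$$\sum_{\text{passes in }J}\langle m,\log(P(S)/h)\rangle\le c(J)\log\kappa,$$
*then $c(J)\le7\sqrt\kappa\,\Phi(J)$.*

*Proof.* Put $X=c(J)$. Take any $A\in\mathcal P$ and rescale it so that $\operatorname{Tr}A=X/(e^2\kappa)$. This leaves $\operatorname{Tr}A\cdot\langle v_J,1/A\rangle$ unchanged. By Lemma 4.3(b) and the hypothesis,
$$\sum_{\text{passes in }J}\langle m,\log(h/A)\rangle\ge X\log(e\kappa)-X\log\kappa=X.$$

To bound the same sum from above, fix a round $t$ and a coordinate $I$. Let $\lambda_1<\dots<\lambda_n$ be the values of $\lambda$ in the passes with $I\in U$, and let $\lambda_0=0$. By Lemma 4.4(a), the contribution of $(t,I)$ is at most
$$g_t[I]^2\sum_s(\lambda_s-\lambda_{s-1})\log\frac6{\lambda_sA[I]}\le g_t[I]^2\int_0^\infty\Big(\log\frac6{\lambda A[I]}\Big)_+d\lambda=\frac{6g_t[I]^2}{A[I]}.$$
Hence $X\le6\langle v_J,1/A\rangle$. Multiplying by $X=e^2\kappa\operatorname{Tr}A$ and taking the infimum over $A$ gives $X^2\le6e^2\kappa\,\Phi(J)^2\le49\kappa\,\Phi(J)^2$. ∎

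Since $h\ge P(S_{\rm all})$ and $h\ge P(S_{\rm now})$, the case $\kappa=1$ gives
$$M_T\le7\Phi([T]),\qquad c_t\le7\Phi(\{t\}).\tag{8}$$
We now extend these bounds to all intervals. This is the step that uses the restarts and the weights.

**Lemma 4.6.** *Every interval $J$ satisfies $c(J)\le400\sqrt\Lambda\,\Phi(J)$.*

*Proof.* Let $J=\{a,\dots,b\}$ and $z=c(J)$.

If some $t\in J$ has $c_t\ge z/40$, then (8) gives $z\le280\Phi(J)$.

If $z\le M_{a-1}/d$, then $H_t\ge z$ throughout $J$. Lemma 4.4(c) then gives $z^2\le6\operatorname{Tr}v_J\le6\Phi(J)^2$.

In the remaining case, $c_t<z/40$ for all $t\in J$, and $z\le M_b<(d+1)z$. Choose the integer $k$ with
$$z/10<2^{-k}M_b\le z/5.$$
Then $5\le2^k<10(d+1)\le2^L$, so $k\in[L]$.

*Finding a window.* Let $t_0$ be the first round with $M_{t_0}\ge M_b-z/2$. Then $t_0\in J$, and the rounds of $J$ after $t_0$ cost more than $19z/40$ in total.

A window of $k$ that meets $J$ has budget at most $z/5$. Its rounds other than the round of expiry cost at most that budget, so its intersection with $J$ costs at most $9z/40$. The rounds of $J$ after $t_0$ therefore meet at least three windows of $k$.

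The second of these windows lies inside $J$, starts after $t_0$, and ends by expiry. Its budget satisfies
$$B\ge2^{-k}M_{t_0}\ge2^{-k}M_b/2>z/20.$$
Let $J'$ be this window without its last round, and let $X=c(J')$. Then $k$ is live throughout $J'$, and
$$B\ge X>B-z/40>B/2>z/40.$$

*Using the weight.* For a pass in a round $t\in J'$, put $u=\langle m,P(S_k)/h\rangle/B$. Since $P(S_k)/h\le1/\omega_k\le L$, Lemma 4.4(b) gives $u\le c_t/B\le1$. Thus line 8 multiplies $\omega_k$ by $1+u\ge2^u$.

By (7), the weight grows by a factor at most $L+1$ in a window. Hence $\sum u\le\Lambda$, that is,
$$\sum_{\text{passes in }J'}\langle m,P(S_k)/h\rangle\le B\Lambda\le2X\Lambda.$$
The tensors $m$ in this sum have total mass $X$. By Jensen's inequality, Lemma 4.5 applies to $S_k$ and $J'$ with $\kappa=2\Lambda$. Therefore $z\le40X\le280\sqrt{2\Lambda}\,\Phi(J')\le400\sqrt\Lambda\,\Phi(J)$. ∎

Although there are $L$ restarted accumulators, their combined variation carries no factor of $L$.

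**Lemma 4.7.** $V(H)\le(4p+1)M_T$.

*Proof.* For each $I$, the sequence $(H_t[I])_t$ is a subsequence of the values of $h[I]$ over all passes. Taking a subsequence cannot increase upward variation, and upward variation is subadditive. It therefore suffices to bound the upward variation of each term in line 7, and we may insert a zero at each reset.

The term $(M/d)\mathbf 1$ contributes $M_T$. By Lemma 4.3(a), $P(S_{\rm all})$ and $P(S_{\rm now})$ contribute at most $pM_T$ each.

Within a window of $k$, let $(\omega,P,X)$ and $(\omega',P',X')$ be consecutive values of the weight, reconstruction and mass in line 7, starting from $(1/L,0,0)$. Since $\omega'\ge\omega$,
$$\operatorname{Tr}(\omega'P'-\omega P)_+\le p\,\omega(X'-X)+(\omega'-\omega)X'\le p(\omega'X'-\omega X).$$
By telescoping and (7), the window contributes at most $p(\bar X/L+\sigma)$. Here $\bar X\le B_k$ is the last mass used in line 7 and $\sigma$ is the window's total share. Both are zero if the window expires in its first pass.

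For each $k$, the masses $\bar X$ sum to at most $M_T$. The shares of all $k$ together also sum to at most $M_T$. The restarted terms thus contribute at most $2pM_T$. ∎

### 4.3 Regret bound

It remains to pass from intervals to arbitrary schedules. The idea is that a short path of tensor products has a tensor-product majorant of comparable trace.

**Lemma 4.8.** *For all $A_1,\dots,A_T\in\mathcal P$, there is a partition $\mathcal J$ of $[T]$ into intervals with*
$$\sum_{J\in\mathcal J}\Phi(J)\le\sqrt{2ep\,V(A)\,Q(A)}.$$

*Proof.* Set $A_0=A_{T+1}=0$ and $\delta_t=\|A_t-A_{t-1}\|_1$, so that $\sum_{t=1}^{T+1}\delta_t=2V(A)$.

Form the intervals greedily. An interval $J$ starting at $a$ ends at the largest $b\le T$ with $\sum_{a<t\le b}\delta_t\le z_J/p$, where $z_J=\operatorname{Tr}A_a$. Then $\sum_{a<t\le b+1}\delta_t\ge z_J/p$; when $b=T$, this holds because $A_{T+1}=0$. These ranges of $t$ are disjoint, so $\sum_Jz_J\le2pV(A)$.

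Fix $J$. Let $uz_J$ and $wz_J$ be the total upward and downward changes of $A_t$ over $a<t\le b$, so that $u+w\le1/p$. Let $y_i$ be the entrywise maximum over $t\in J$ of the $i$-th slice-sum vector of $A_t$. Then $\|y_i\|_1\le(1+u)z_J$, and $\operatorname{Tr}A_t\ge(1-w)z_J$ for $t\in J$. By (3),
$$\bar A_J:=\big((1-w)z_J\big)^{1-p}\,y_1\otimes\dots\otimes y_p\ge A_t\qquad(t\in J).$$
Since $-\log(1-w)\le w/(1-w)\le pw/(p-1)$,
$$\operatorname{Tr}\bar A_J\le z_J(1+u)^p(1-w)^{1-p}\le z_Je^{p(u+w)}\le ez_J.$$
Thus $\Phi(J)^2\le ez_J\sum_{t\in J}\langle g_t^2,1/A_t\rangle$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.9.** *Inequality (2) holds for every schedule.*

*Proof.* This is the standard mirror descent calculation [2]. Clipping moves no coordinate away from $x^*$, so
$$\langle g_t,x_t-x^*\rangle\le\frac1{2\eta}\big\langle H_t,(x_t-x^*)^2-(x_{t+1}-x^*)^2\big\rangle+\frac\eta2\langle g_t^2,1/H_t\rangle.$$
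Summing over $t$ and using convexity,
$$R_T\le\frac1{2\eta}\Big(\sum_{t=1}^T\langle H_t-H_{t-1},(x_t-x^*)^2\rangle-\langle H_T,(x_{T+1}-x^*)^2\rangle\Big)+\frac\eta2Q(H).\tag{9}$$
The expression in parentheses is at most $D^2V(H)$. ∎

*Proof of Theorem 4.1.* Lemmas 4.4(c) and 4.7 give $Q(H)\le M_T$ and $V(H)\le5pM_T$. By (2),
$$R_T\le\sqrt{5p}\,D\,M_T.$$
Now (6) follows from (8) and the comparison in Section 2.2. Summing Lemma 4.6 over a partition gives (5). Applying (5) to the partition of Lemma 4.8 and taking the infimum over schedules gives (4), with $C=400\sqrt{10e}<2100$. ∎

*Proof of Corollary 4.2.* Using $A_J$ in the definition of $\Phi$ gives $\Phi(J)\le\sqrt\kappa\operatorname{Tr}\sqrt{v_J}$. By Cauchy–Schwarz, $\sum_J\sqrt{v_J}\le\sqrt{s\,v_{[T]}}$ entrywise. Apply (5). ∎

**Remark 4.10 (retaining the SM3 bound).** Let $0=E_0\le E_1\le E_2\le\cdots$ be the preconditioners of another online rule, and let $e_t=\operatorname{Tr}E_t$. Add the term $\min\{1,M^2/e_t^2\}E_t$ to line 7, and replace 5 by 6 in line 3. The new term has trace at most $M$, and grows by a factor at most $(1+1/L)^2$ between passes of a round. Hence Lemmas 4.4–4.6 still hold.

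Changes in $E_t$ add at most $\int_0^\infty\min\{1,M_T^2/y^2\}\,dy=2M_T$ to the upward variation. Changes in $M$ add at most $2M_T$, because $\min\{e_t,M^2/e_t\}$ is 2-Lipschitz in $M$. So $V(H)\le7pM_T$, and Theorem 4.1 holds with $\eta=D\sqrt{7p}$ and larger constants.

Once $M>e_T$ we have $h\ge E_t$, so Lemma 4.4(a) also gives $M_T\le e_T+6Q(E)$. For SM3 with any cover, $Q(E)\le2e_T$ and the published regret bound is $2De_T$ [5]. At the price of storing SM3's state, we thus also match that bound up to a factor $O(\sqrt p)$.

## 5 Comparisons and lower bounds

### 5.1 The benchmark is a worst-case regret

Inequality (9) is an equality when the losses are linear and no clipping occurs. This shows that (2) cannot be improved for any schedule if only second moments are specified.

**Proposition 5.1.** *Let $\mathcal K=[0,D]^d$ and $x_1=D\mathbf 1$. Fix $\eta,\delta>0$, a schedule $H$, and tensors $w_1,\dots,w_T\ge0$. There is a sequence of linear losses in $T$ consecutive phases, whose squared gradients in phase $t$ sum to between $w_t$ and $w_t+\delta$, on which using $H_t$ in phase $t$ incurs regret at least*
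$$\frac{D^2}{2\eta}V(H)+\frac\eta2\sum_t\langle w_t,1/H_t\rangle.$$

*Proof.* Take $x^*=0$ and a large integer $\nu$, and treat each coordinate $I$ separately. In phase $t$, first use $2\nu$ gradients of alternating sign and magnitude $\sqrt{w_t[I]/(2\nu)}$, moving inward from the current endpoint and back. Then move in $\nu$ equal steps to $D$ if $t<T$ and $H_{t+1}[I]>H_t[I]$, and to $0$ otherwise. These last steps add $O(1/\nu)$ to the sum of squares. For large $\nu$ no clipping occurs, and the expression in parentheses in (9) equals $D^2V(H)$. ∎

Taking $w_t=g_t^2$ and $\delta\to0$, we see that $D\cdot\mathrm{OPT}$ is the best worst-case regret available to a tensor-product schedule that knows the second moments of every phase in advance.

### 5.2 Comparison with a single tensor product

**Proposition 5.2.** *Let $d_1=\dots=d_p=n$, let $k$ divide $n$, and take $\mathcal K$ and $x_1$ as above. For every $\eta,\varepsilon>0$ there is a sequence of linear losses on which each of the following is at least $\frac12k^{(p-1)/2}D\cdot\mathrm{OPT}$:*

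- *the quantity $D\Phi([T])$;*
- *the regret bound of SM3 with the cover by slices;*
- *the actual regret of the algorithm of [1] with parameters $\eta,\varepsilon$.*

*Proof.* Split $[n]$ into equal parts $Z_1,\dots,Z_k$. The boxes $Z_j^p$ contain $N=dk^{1-p}$ coordinates in total. Let $\nu\to\infty$ through the integers, and give all nonzero gradient entries magnitude $\nu^{-2}$. Phase $j\le k$ has $\nu^4$ rounds with support $Z_j^p$. A final phase has $\nu^3$ rounds with full support.

Using the box indicators, followed by $\nu^{-1/2}\mathbf 1$, shows that $\mathrm{OPT}\le N+o(1)$.

Let $A=a_1\otimes\dots\otimes a_p$ with probability vectors $a_i$. A uniformly random coordinate of the boxes has uniform marginals. By Jensen's inequality, the average of $1/A$ over the boxes is at least $\exp(-\frac1n\sum_{i,j}\log a_i[j])\ge d$. Hence $\Phi([T])\ge\sqrt{dN}=k^{(p-1)/2}N$.

SM3 accumulates the largest squared entry in each slice. All its accumulators end with value at least 1, so its bound is at least $2Dd$.

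The preconditioners of [1] are nondecreasing and do not depend on signs. They lie between positive constants independent of $\nu$, so all nonzero steps have length $\Theta(\nu^{-2})$. Choose the signs so that the iterate never leaves the box, stays within $O(\nu^{-2})$ of $D\mathbf 1$ for the first $k$ phases, and ends within $O(\nu^{-2})$ of $0$. After phase $k$ all slice sums are equal, so the preconditioner is some multiple $\theta\mathbf 1$. Equality in (9), with $x^*=0$, gives
$$R_T\ge\frac{D^2d\theta}{2\eta}+\frac{\eta N}{2\theta}-o(1)\ge D\sqrt{dN}-o(1).\qquad\blacksquare$$

With $k=n$, the gap is $d^{1/2-1/(2p)}$. With $k=\sqrt n$ it is still polynomial, and the boxes contain polynomially more coordinates than Algorithm 1 has memory cells.

### 5.3 The factor $\sqrt{\log\log d}$ is necessary

A *rank-$r$ rule* maps each finite sequence $g_1,\dots,g_t$ to a positive preconditioner $H_t$ that is a sum of at most $r$ real tensor products. It may be randomized and may use unlimited memory and time. On gradients with a single nonzero entry, Algorithm 1 is a rank-$(L+3)$ rule.

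**Theorem 5.3.** *Let $n=\min\{d_1,d_2\}$, and suppose that*
$$\ell:=\Big\lfloor\sqrt{\log n/(20\log(2r))}\Big\rfloor\ge2.$$
*For every rank-$r$ rule and all $\eta,D>0$, there is a fixed sequence of standard basis vectors $g_1,\dots,g_T$ such that*
$$\mathbb E\Big[\frac{D^2}{2\eta}V(H)+\frac\eta2Q(H)\Big]\ge\frac{\sqrt{\log_2\ell}}{8}\,D\cdot\mathrm{OPT}.$$

For fixed $p$, equal dimensions and $r\le\exp((\log d)^{0.9})$, the ratio is $\Omega(\sqrt{\log\log d})$. The proof of Theorem 4.1 bounds the same expression from above, so the two results match.

Put $\gamma=1/(2\ell)$, $b=(128r\ell^3)^2$ and $\beta=b^2$. Since $128r\ell^3\le(2r)^{10\ell}$, we have $b^\ell\le n$. We first construct a small set of cells on which a low-rank matrix cannot be typically large without also being large elsewhere.

**Lemma 5.4.** *There is a multiset $F$ of cells of $[b]^2$ such that every nonnegative $b\times b$ matrix $W$ of rank at most $r$ satisfies*
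$$\frac1{|F|}\sum_{c\in F}\min\{1,W[c]\}\le\gamma+\frac1{b^2}\sum_{c\notin F}W[c].$$

*Proof.* We use Warren's theorem [19] in the form given in [20]: if $\mu\ge\xi$, then $\mu$ real polynomials of degree at most $\Delta$ in $\xi$ variables have at most $(8e\Delta\mu/\xi)^\xi$ sign patterns in $\{-,0,+\}^\mu$.

Apply this to the entries of $YZ^\top-\mathbf 1$, with $Y,Z\in\mathbb R^{b\times r}$. It follows that there are at most $(8eb)^{2rb}$ sets of the form $\{c:W[c]>\tau\}$ with $\tau>0$ and $\operatorname{rank}W\le r$.

Let $F$ consist of $\gamma b^2/2$ independent uniform cells. By Hoeffding's inequality, the fraction of $F$ in a given set exceeds that set's density by more than $\gamma/2$ with probability at most $\exp(-b^2/(32\ell^3))$. Our choice of $b$ gives $2rb\log(8eb)<b^2/(32\ell^3)$, so some $F$ avoids this event for all the sets.

Integrating over $\tau\in(0,1)$ bounds the left side of the lemma by $\gamma/2+b^{-2}\sum_c\min\{1,W[c]\}$. The cells of $F$ contribute at most $\gamma/2$ to the second term. ∎

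*Proof of Theorem 5.3.* Replacing $H$ by $(D/\eta)H$, it suffices to find a sequence with $\mathbb E[V(H)+Q(H)]\ge\frac14\sqrt{\log_2\ell}\cdot\mathrm{OPT}$. Fix $I_3=\dots=I_p=1$, and work in a $b^\ell\times b^\ell$ square in the first two indices. On this square each $H_t$ is a matrix of rank at most $r$.

*The instance.* A block of level $k$ is a $b^k\times b^k$ square, and has $\beta^k$ cells. For $k\ge1$, divide it into a $b\times b$ grid of blocks of level $k-1$. Those at positions in $F$ are its *children*, and the remaining cells form its *margin*.

An *episode* on a block of level 0 is one round, whose gradient is the basis vector of that cell. For an episode on a block of level $k\ge1$, draw $N\ge1$ with
$$\pi_j:=\Pr[N\ge j]=(1-1/\beta)^{j-1},$$
and run $N$ independent episodes in succession, each on a child drawn uniformly from $F$. The expected length of an episode of level $k$ is $\beta^k$. The instance is one episode on the whole square.

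*The online cost.* Fix the rule's random seed. For a block $\mathcal B$ of level $k\ge1$, let
$$\varphi(\mathcal B,H)=\min\Big\{1,\ \beta^{-k}\sum_{I\in\operatorname{margin}(\mathcal B)}H[I]\Big\}.$$
For a single cell $I$, let $\varphi=\min\{1,H[I]\}$. The $b\times b$ matrix of averages of $H$ over the sub-blocks of $\mathcal B$ has rank at most $r$. Lemma 5.4 therefore gives, for a random child $\mathcal C$,
$$\mathbb E_{\mathcal C}\,\varphi(\mathcal C,H)\le\varphi(\mathcal B,H)+\gamma.\tag{10}$$

Define the *charge* of an episode on $\mathcal B$ as its gradient cost plus the upward variation on the cells of $\mathcal B$ during its rounds. We claim that, given any preceding history with last preconditioner $H^-$, an episode of level $k$ has expected charge at least
$$\beta^k\big(1-k\gamma-\varphi(\mathcal B,H^-)\big).\tag{11}$$

For $k=0$, this is the inequality $(y-y^-)_++1/y\ge1-\min\{1,y^-\}$, which follows from $y+1/y\ge2$.

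For $k\ge1$, generate an infinite sequence of child episodes independently of $N$. Since the rule is online, its outputs on the first $N$ of them agree with those in the actual episode. Let $Y_j$ be the charge of child episode $j$, and let $u_j$ be the upward variation on the margin of $\mathcal B$ during it. The margin is disjoint from the children, so the expected charge is at least
$$\sum_j\pi_j(\mathbb EY_j+\mathbb Eu_j).$$
We may assume that this sum is finite.

At the start of child episode $j$, the value $\varphi(\mathcal B,\cdot)$ is at most $\varphi(\mathcal B,H^-)+\beta^{-k}\sum_{i<j}u_i$. By induction and (10),
$$\mathbb EY_j\ge\beta^{k-1}\big(1-k\gamma-\varphi(\mathcal B,H^-)\big)-\frac1\beta\sum_{i<j}\mathbb Eu_i.$$
Now $\sum_j\pi_j=\beta$ and $\beta^{-1}\sum_{j>i}\pi_j=\pi_{i+1}\le\pi_i$. After substitution, each $\mathbb Eu_i$ has a nonnegative coefficient, and (11) follows.

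Taking $k=\ell$ and $H^-=0$, and averaging over the seed, gives
$$\mathbb E[V(H)+Q(H)]\ge\beta^\ell/2.\tag{12}$$

*The benchmark.* Let $a=\lfloor\log_4\ell\rfloor$, and build a schedule recursively. If an episode has level 0, or has more than $a\beta$ child episodes, use the indicator of its block throughout. Otherwise recurse into its child episodes. Each indicator is a tensor product. This schedule has $Q=T$, and its upward variation is at most the total area of the chosen blocks, counted with multiplicity.

Let $\beta^ky_k$ be the expected total area for an episode of level $k$, so $y_0=1$. Put
$$q=\Pr[N>a\beta]=(1-1/\beta)^{a\beta}\ge4^{-a}\ge1/\ell.$$
By memorylessness, $\mathbb E[N\mathbf 1_{N>a\beta}]=q(a+1)\beta$, and in particular $q(a+1)\le1$. Hence
$$y_k=q+\big(1-q(a+1)\big)y_{k-1},\qquad\text{so}\qquad y_\ell\le\frac1{a+1}+e^{-q(a+1)\ell}\le\frac2{a+1}.$$
By Cauchy–Schwarz and $\mathbb ET=\beta^\ell$,
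$$\mathbb E\,\mathrm{OPT}\le\beta^\ell\sqrt{\frac2{a+1}}\le\frac{2\beta^\ell}{\sqrt{\log_2\ell}}.$$
Comparing this with (12) shows that some realization of the instance has the required ratio. ∎

## 6 Conclusion

Restarted extreme tensoring competes with every sequence of tensor-product preconditioners, using $O(\log d)$ times the memory of the original method and polylogarithmically more arithmetic. For fixed order and balanced dimensions, its ratio $\Theta(\sqrt{\log\log d})$ in the bound (2) is optimal among rules of polylogarithmic rank. The lower bound does not cover other ways of compressing optimizer state, and we have not determined the best dependence on $p$. Our results assume exact arithmetic, and the method has not been evaluated empirically.
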